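\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf Privacy Constrained Information Processing in Real Time:\\ Finite-Order Equilibria for Fully Observed Linear Gaussian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper solves a real-time version of the privacy constrained communication game of Akyol, Langbort and Ba\c{s}ar. A transmitter observes the state of a linear Gaussian system together with a private process, and reports causally to a receiver that estimates or controls the state. The receiver's outputs are public. The transmitter requires the conditional entropy rate of the private process, given these outputs, to stay above a threshold. We first express the Stackelberg equilibrium cost as the value of a finite-dimensional convex problem, for an average quadratic criterion and over all causal strategies with bounded second moments. After a finite start-up, the optimal transmitter is a time-invariant linear filter of finite order. It needs no randomness when the rank of the disturbance covariance is at least the number of private and public outputs combined. Next, for a nonsingular disturbance covariance, we solve the problem under an information rate constraint and, for a scalar receiver output, over a Gaussian channel with feedback. We finally show by example that every finite-order steady-state linear scheme can be suboptimal when the transmitter does not observe the private process.
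\end{abstract}

\section{Introduction}
This paper concerns a transmitter that must keep one process private while it reports, sample by sample, on another. Think of a building whose state is sent to a remote estimator or controller. The remote unit cares only about performance, and its outputs are on record. From that record an inspector may try to reconstruct the whole history of the occupants' activity. What is the least cost of a given level of privacy? How much must the transmitter remember, given that each new message can expose any earlier private sample? Does it have to add noise?

Akyol, Langbort and Ba\c{s}ar \cite{alb} posed the one-shot problem as a Stackelberg variant of the model of Crawford and Sobel \cite{cs}. For a scalar Gaussian pair they found a linear equilibrium that adds no noise. They named vector settings and stochastic control as directions for further work. Static vector games with a quadratic privacy measure were solved in \cite{kgy}.

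Dynamic problems are surveyed in \cite{survey}. When the private process is the entire state, Tanaka and coauthors obtained an exact solution by semidefinite programming, in which a memoryless sensor adds Gaussian noise \cite{tkpm,tem,tssj}. Hayati et al.\ \cite{hayati} also protect the entire state, and minimize an upper bound on the leakage over memoryless mechanisms. A private process different from the state is harder to treat. For finite alphabets, Weng et al.\ \cite{wnj} derive a Bellman equation whose belief state grows with time, and compute policies by gradient methods; see also \cite{wn}. We know of no exact finite-dimensional solution for linear Gaussian systems with a general private process.

Several of our tools have counterparts in the theory of Gaussian feedback capacity. These are the reduction to stationary processes \cite{kim}, and log-determinant programs with a Riccati inequality that can be made tight \cite{skh,fs}. The removal of independent noise has recently been studied there as well, by perturbation \cite{fs} and by approximation with all-pass filters \cite{sxh}.

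The contributions of this paper are as follows.
\begin{itemize}
\item For a transmitter that observes both the state and the private process, we find the exact trade-off between average quadratic cost and conditional entropy rate. The plant may be unstable, and the competing strategies may be nonlinear and randomized, provided that second moments stay bounded.
\item We construct an optimal linear transmitter of finite order. Under a rank condition it is deterministic, because it reuses unrevealed parts of the disturbance in place of noise.
\item For nonsingular disturbances, we solve the rate constrained problem and, when the receiver output is scalar, the problem over a Gaussian channel with feedback.
\item We show that the finite-order property can fail if the transmitter does not observe the private process.
\end{itemize}

\section{Preliminaries}
\subsection{Notation}
We write $(a;b)$ for vertical stacking, $\dagger$ for the pseudo-inverse, and $|v|_M^2=v^\top Mv$. The subscripts $x,\theta,\nu$ select blocks of vectors and matrices. A sequence up to time $n$ is written $v^n$; for a two-sided process, $v^n=(v_1,\dots,v_n)$. Logarithms are natural, $I$ is mutual information, and $H$ is differential entropy, with the value $-\infty$ allowed. For a stationary Gaussian vector process, the chain rule gives
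\begin{equation}\label{rate}
\lim_{n\to\infty}\tfrac1nH(v^n)=\tfrac12\log\det\big(2\pi e\Cov(v_t\mid v_s,\ s<t)\big).
\end{equation}

\subsection{Setting-1: Simple Equilibrium}
The state $X_t\in\mathbb R^d$, the private process $\theta_t\in\mathbb R^k$ and the receiver output $U_t\in\mathbb R^m$ obey
\begin{equation}\label{sys}
(X_t;\theta_t)=FX_{t-1}+(B;B_\theta)U_{t-1}+W_t,\qquad F=(A;C),\quad t\ge1.
\end{equation}
The $W_t\sim\mathcal N(0,N)$ are i.i.d.\ and independent of $X_0\sim\mathcal N(0,P_0)$. We assume $P_0\succ0$ and $N_{\theta\theta}\succ0$. The matrix $N$ may be singular, so $\theta_t$ may be a part of the state. Let $p=\rank N$.

At each time $t\ge0$, the transmitter $g$ forms a message $Y_t$ from $(X^t,\theta^t,U^{t-1},Y^{t-1})$ and private randomness. In particular, it knows $W^t$. The receiver $h$ outputs $U_t=h_t(Y^t)$. The pair $(g,h)$ is \emph{admissible} if $\sup_t\mathbb E(|X_t|^2+|U_t|^2)<\infty$. Its cost and its equivocation are
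\[
D_C=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E\rho_C(X_t,U_t),\qquad
J=\liminf_{n\to\infty}\frac1nH(\theta^n|U^n).
\]

We assume that the quadratic form $\rho_C$ has a stabilizing Riccati solution. That is, there are $\Pi$, $\Lambda\succ0$ and $K$, with $A+BK$ stable, such that
\[
\rho_C(x,u)+|Ax+Bu|^2_\Pi=|x|^2_\Pi+|u-Kx|^2_\Lambda\quad\text{for all }x,u.
\]
This covers control, with $(A,B)$ stabilizable and $\rho_C$ positive definite. It also covers estimation, with $B=0$, $A$ stable and $\rho_C=|u-Kx|^2$. Telescoping gives, for every admissible pair,
\begin{equation}\label{square}
D_C=D_0+\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E|U_t-KX_t|_\Lambda^2,\qquad D_0=\tr(\Pi N_{xx}).
\end{equation}
We put $D(P)=D_0+\tr(K^\top\Lambda KP)$.

The receiver ignores privacy. It is a \emph{best response} to $g$ if it minimizes $D_C$ among the receivers that are admissible with $g$.

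\begin{problem}
Given $J_P\in\mathbb R$, minimize $D_C$ over admissible pairs $(g,h)$ such that $h$ is a best response to $g$ and $J\ge J_P$.
\end{problem}
We call a minimizer an \emph{equilibrium}.

\subsection{Setting-2: Compression}
We measure compression by the directed information from the plant to the messages, as in \cite{tem}. This is an information rate, and we do not construct a binary code that attains it.
\begin{problem}
Solve Problem 1 under the additional constraint $\limsup_n\frac1nI(X_0,W^n;Y^n)\le R$.
\end{problem}

\subsection{Setting-3: Communication over a Noisy Channel}
The transmitter now chooses a scalar $\chi_t$, and the receiver sees $Y_t=\chi_t+\sigma z_t$. The $z_t$ are i.i.d.\ standard Gaussian, independent of the plant disturbances, of $X_0$ and of the transmitter's randomness. The transmitter still knows $Y^{t-1}$, so the channel has feedback.
\begin{problem}
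Solve Problem 1 over this channel, subject to $\limsup_n\frac1n\sum_{t\le n}\mathbb E\chi_t^2\le P_T$.
\end{problem}

\section{Main Results}
\subsection{Simple Equilibrium}
The solution is described by two covariance matrices. The first, $P$, is the receiver's error covariance for the state. The second, $Q$, is the error covariance that would remain if the past of $\theta$ were also disclosed.

Let $\mathcal P$ be the convex set of $P\succeq0$ for which $S(P)=APA^\top+N_{xx}-P\succeq0$. For $P\in\mathcal P$, choose a $d\times r$ matrix $\Gamma$ with $\Gamma\Gamma^\top=S(P)$. In terms of variables $Q,T,\Omega,\Gamma_\theta$, set
\[
\Sigma=\begin{bmatrix}FQF^\top+N&T\\T^\top&\Omega\end{bmatrix},\qquad
\bar\Sigma=\begin{bmatrix}FPF^\top+N&(\Gamma;\Gamma_\theta)\\(\Gamma;\Gamma_\theta)^\top&I_r\end{bmatrix}.
\]
These matrices have blocks $x,\theta,\nu$ of sizes $d,k,r$. Let $o$ denote the last two blocks together, and let $\Sigma_o$ be the corresponding principal submatrix. Define
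\begin{equation}\label{prog}
\mathcal J(P)=\max\Big\{\tfrac12\log\big((2\pi e)^k\det\Sigma_o\big):\ 0\preceq\diag(Q,0,0)\preceq\Sigma\preceq\bar\Sigma\Big\},
\end{equation}
with value $-\infty$ if no feasible point has $\Sigma_o\succ0$. For fixed $P$, this is a log-determinant maximization under linear matrix inequalities.

Multiplying the constraint by $[I,\,0,\,-\Gamma]$ and its transpose gives $Q\preceq P$. Hence the feasible set is compact.

The value does not depend on the factor $\Gamma$. Indeed, two factors differ by a rotation of the block $\nu$ and by zero columns. The coordinate of a zero column can be deleted without lowering $\det\Sigma_o$, since $\Omega\preceq I$. It can also be added, with a unit diagonal entry. Taking $\Gamma=S(P)^{1/2}$, we see by compactness that $\mathcal J$ is upper semicontinuous.

We next give \eqref{prog} a probabilistic meaning. An \emph{error model} with covariance $P$ is a zero-mean stationary Gaussian process $(e_t,W_t,\nu_t)_{t\in\mathbb Z}$ with
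\begin{equation}\label{model}
(\tilde e_t;\vartheta_t)=Fe_{t-1}+W_t,\qquad e_t=\tilde e_t-\Gamma\nu_t,
\end{equation}
and with the following properties:
\begin{itemize}
\item $W_t\sim\mathcal N(0,N)$ is independent of all variables with an earlier time index;
\item the $\nu_t\sim\mathcal N(0,I_r)$ are i.i.d.;
\item $e_t\sim\mathcal N(0,P)$ is independent of $(\nu_s)_{s\le t}$.
\end{itemize}
These imply $\Cov(\tilde e_t,\nu_t)=\Gamma$ and $\Gamma\Gamma^\top=S(P)$. The \emph{equivocation} of the model is $\lim\frac1nH(\vartheta^n|\nu^n)$. Its \emph{full equivocation}, which is needed only for Problems 2 and 3, is $\lim\frac1nH(\tilde e^n,\vartheta^n|\nu^n)$.

\begin{lemma}\label{upper}
An error model with covariance $P$ has equivocation at most $\mathcal J(P)$.
\end{lemma}
\begin{proof}
Let $\mathcal G_t$ be generated by $(\vartheta_s,\nu_s)_{s\le t}$, and let $v_t=(\tilde e_t;\vartheta_t;\nu_t)$. Put
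\[
Q=\Cov(e_t|\mathcal G_t),\qquad \Sigma=\Cov(v_t|\mathcal G_{t-1}),\qquad\bar\Sigma=\Cov(v_t).
\]
By \eqref{model} and stationarity, $\Sigma$ and $\bar\Sigma$ have the required form. Moreover, $\Cov(v_t|\mathcal G_t)=\diag(Q,0,0)$. Conditioning reduces covariance, so this point is feasible. Applying \eqref{rate} to $(\vartheta,\nu)$ and to $\nu$ shows that its objective equals the equivocation.
\end{proof}

\begin{lemma}\label{tight}
If $\mathcal J(P)>-\infty$, then \eqref{prog} has a maximizer for which, with $M=\Sigma_{xo}\Sigma_o^{-1}$ and some matrix $G$,
\begin{equation}\label{normal}
Q=\Sigma_{xx}-M\Sigma_oM^\top,\qquad \bar\Sigma-\Sigma=(F;G)(P-Q)(F;G)^\top .
\end{equation}
\end{lemma}
\begin{proof}
Among the maximizers, choose one with the largest $\tr Q$. The matrix $\bar\Sigma-\Sigma\succeq0$ has upper left block $F(P-Q)F^\top$. Taking its generalized Schur complement $E\succeq0$, we can write it as
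\[
(F;G)(P-Q)(F;G)^\top+\diag(0,0,E).
\]
Adding $\diag(0,0,E)$ to $\Sigma$ preserves feasibility, and it increases $\det\Sigma_o$ unless $E=0$. Hence $E=0$.

The Schur complement $Q_1=\Sigma_{xx}-M\Sigma_oM^\top$ is the largest matrix with $\diag(Q_1,0,0)\preceq\Sigma$. Therefore $Q\preceq Q_1\preceq P$. Replace $Q$ by $Q_1$ and $\Sigma$ by $\Sigma+(F;G)(Q_1-Q)(F;G)^\top$. The new point is feasible and its objective is no smaller. By our choice of maximizer, $Q_1=Q$.
\end{proof}

For such a maximizer, let $L=T^\top(FQF^\top+N)^\dagger$ and $Z=\Omega-LT\succeq0$. The transmitter will be the following cascade of two filters, with states $\eta_t,\xi_t\in\mathbb R^d$ and an auxiliary input $z_t\in\mathbb R^r$:
\begin{align}
\zeta_t&=F\eta_{t-1}+W_t,&
\epsilon_t&=(\zeta_{\theta,t};\,L\zeta_t+Z^{1/2}z_t),&
\eta_t&=\zeta_{x,t}-M\epsilon_t,\label{f1}\\
\nu_t&=G\xi_{t-1}+\epsilon_{\nu,t},&
\xi_t&=A\xi_{t-1}+M\epsilon_t-\Gamma\nu_t,&
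e_t&=\xi_t+\eta_t.\label{f2}
\end{align}
For any inputs and initial state, $e_t$ satisfies \eqref{model}, and
\begin{equation}\label{split}
(\tilde e_t;\vartheta_t;\nu_t)=(F;G)\xi_{t-1}+(\zeta_{x,t};\epsilon_t).
\end{equation}

\begin{lemma}\label{filter}
Let $\eta_0\sim\mathcal N(0,Q)$, $\xi_0\sim\mathcal N(0,P-Q)$, the $W_t$ and the $z_t\sim\mathcal N(0,I_r)$ be independent. Then \eqref{f1}--\eqref{f2} define an error model with covariance $P$, and $H(\vartheta^n|\nu^n)\ge n\mathcal J(P)$ for every $n$. Moreover, $\mathcal J$ is concave on $\mathcal P$.
\end{lemma}
\begin{proof}
Suppose that $\eta_{t-1}\sim\mathcal N(0,Q)$ is independent of $(\xi_0,\epsilon^{t-1})$. Then $(\zeta_{x,t};\epsilon_t)$ is also independent of these variables, and it has covariance $\Sigma$. By \eqref{normal}, $\eta_t\sim\mathcal N(0,Q)$ is independent of $\epsilon_t$. By induction,
\begin{equation}\label{white}
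(\xi_0,\epsilon_1,\dots,\epsilon_t,\eta_t)\sim\mathcal N\big(0,\diag(P-Q,\Sigma_o,\dots,\Sigma_o,Q)\big).
\end{equation}
In particular, $\eta_t$ is independent of $(\xi_t,\nu^t)$.

Suppose next that $\xi_{t-1}\sim\mathcal N(0,P-Q)$ is independent of $\nu^{t-1}$. By \eqref{normal}, the vector \eqref{split} has covariance $\bar\Sigma$, and it is independent of $\nu^{t-1}$. Thus $\nu_t$ is standard Gaussian, and $e_t=\tilde e_t-\Gamma\nu_t$ has covariance $P$ and is independent of $\nu^t$. It follows that $\xi_t=e_t-\eta_t$ has covariance $P-Q$ and is independent of $\nu^t$. The filter is therefore stationary, and its extension to negative times is an error model.

Given $\xi_0$, the map from $\epsilon^n$ to $(\vartheta^n,\nu^n)$ is triangular with unit diagonal, by \eqref{split}. Hence $H(\vartheta^n,\nu^n)\ge H(\epsilon^n)$. Subtracting $H(\nu^n)=\frac{nr}2\log2\pi e$ gives the entropy bound.

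For concavity, take independent models of this kind for $P_1$ and $P_2$, and let $0<\alpha<1$. Put
\[
(e,W)=\sqrt\alpha\,(e^{(1)},W^{(1)})+\sqrt{1-\alpha}\,(e^{(2)},W^{(2)}),\quad
\nu=(\nu^{(1)};\nu^{(2)}),\quad \Gamma=[\sqrt\alpha\,\Gamma_1,\ \sqrt{1-\alpha}\,\Gamma_2].
\]
This is an error model with covariance $\alpha P_1+(1-\alpha)P_2$. Its matrix $\Cov(\vartheta^n|\nu^n)$ is the same convex combination of the two original conditional covariances. Concavity of $\log\det$ and Lemma \ref{upper} finish the proof.
\end{proof}

The next lemma reduces arbitrary strategies to error models.

\begin{lemma}\label{converse}
Let $(X_t,\theta_t,U_t)$ satisfy \eqref{sys} and have bounded second moments, with each $W_t$ independent of the earlier variables. Then there is an error model with $r\le m$ and $D(P)\le D_C$, whose equivocation is at least $J$ and whose full equivocation is at least $\liminf\frac1nH(X_1^n,\theta^n|U^n)$.

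Consequently, any error model can be replaced by one with $r\le m$, without increasing $D(P)$ or decreasing either equivocation.
\end{lemma}
\begin{proof}
Let $V_t=(X_t;\theta_t;U_t)$. Choose a subsequence of $n$ along which $\frac1n\sum_{t=1}^n\Cov(V_{t+j},V_t)$ converges for every $j\ge0$. Averages of covariance matrices are positive semidefinite, so the limits are the autocovariances of a zero-mean stationary Gaussian process $(\bar X;\bar\theta;\bar U)$. Define $\bar W_t$ from this process by \eqref{sys}. Passing to the limit shows that $\bar W_t$ has covariance $N$ and is uncorrelated with the past. By \eqref{square},
\[
D_0+\mathbb E|\bar U_t-K\bar X_t|^2_\Lambda\le D_C.
\]

Fix $l$. Let $f$ be the linear regression of $\bar\theta_0$ on $(\bar\theta_{-l}^{-1},\bar U_{-l}^{l})$, and let $E_l$ be its error covariance. In the original process, replace $\theta_t$ by $\theta_t-f(\theta_{t-l}^{t-1},U_{t-l}^{t+l})$ for $l<t\le n-l$. Given $U^n$, this map is triangular with unit diagonal, so it preserves $H(\theta^n|U^n)$. Let $E_{l,n}$ be the average covariance of these residuals. Subadditivity, the Gaussian maximum entropy bound and concavity of $\log\det$ give
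\[
H(\theta^n|U^n)\le\tfrac{n-2l}2\log\det(2\pi eE_{l,n})+O(l).
\]
Along the subsequence, $E_{l,n}\to E_l$. Letting $l\to\infty$ afterwards, we obtain
\begin{equation}\label{smooth}
J\le H\big(\bar\theta_t\,\big|\,(\bar\theta_s)_{s<t},(\bar U_s)_{s\in\mathbb Z}\big).
\end{equation}

Now let $e_t=\bar X_t-\mathbb E\{\bar X_t|\bar U_s,\,s\le t\}$, and let $\nu_t$ be the normalized innovation of $\bar U_t$, of dimension $r\le m$. Then $(e,\bar W,\nu)$ is an error model. In it, $(\tilde e_t;\vartheta_t)$ is the error in predicting $(\bar X_t;\bar\theta_t)$ from $(\bar U_s)_{s<t}$. Orthogonality gives $D(P)\le D_C$. In \eqref{smooth} we may replace $\bar\theta$ by $\vartheta$, since they differ by functions of $\bar U$. As $\nu$ is a function of $\bar U$, the chain rule gives $H(\vartheta^n|\nu^n)\ge nJ$. The same argument, on the same subsequence, applies with $(X,\theta)$ in place of $\theta$.

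For the last claim, start from any error model. Let $\hat X$ be the stationary solution of
\begin{equation}\label{rx}
\hat X_t=(A+BK)\hat X_{t-1}+\Gamma\nu_t,\qquad U_t=K\hat X_t.
\end{equation}
Then $X_t=\hat X_t+e_t$ and $\theta_t=(C+B_\theta K)\hat X_{t-1}+\vartheta_t$ satisfy \eqref{sys}, with cost $D(P)$. The vector $\hat X_0$ is a function of $(\nu_s)_{s\le0}$, so it is independent of $(\tilde e^n,\vartheta^n,\nu^n)$. Hence
\[
H(\theta^n|U^n)\ge H(\theta^n|\hat X_0,\nu^n)=H(\vartheta^n|\nu^n),
\]
and likewise for the full equivocation. Now apply the first part.
\end{proof}

\begin{theorem}\label{main}
Problem 1 is feasible if and only if $\mathcal J(P)\ge J_P$ for some $P\in\mathcal P$. In that case an equilibrium exists, and its cost is the value of the convex problem
\begin{equation}\label{value}
D^*(J_P)=\min\{D(P):\ P\in\mathcal P,\ \mathcal J(P)\ge J_P\}.
\end{equation}
No admissible pair with $J\ge J_P$ costs less, even if the receiver cooperates.

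The equilibrium can be chosen so that, after a finite start-up, the receiver is \eqref{rx} and the transmitter is a time-invariant linear filter of the disturbances with at most $2d+m$ states. This filter draws at most $(m+k-p)^+$ fresh Gaussian numbers per step. If $p\ge m+k$, the transmitter is deterministic at all times.
\end{theorem}

\begin{remark}
For $m=k=1$, the condition $p\ge m+k$ says only that the disturbance is not a function of its private component. The absence of noise observed in \cite{alb} therefore persists for such systems of any order.
\end{remark}

\begin{proof}
\emph{Step 1: the lower bound.} By Lemmas \ref{converse} and \ref{upper}, an admissible pair with $J\ge J_P$ yields a $P$ that is feasible in \eqref{value} and has $D(P)\le D_C$.

To see that the minimum is attained, write $A=A_K-BK$ with $A_K=A+BK$. For $P\in\mathcal P$ and $c>0$,
\[
P\preceq(1+c)A_KPA_K^\top+(1+1/c)BKPK^\top B^\top+N_{xx}.
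\]
Choose $c$ so that $\sqrt{1+c}\,A_K$ is stable, and iterate. A bound on $D(P)$ bounds $KPK^\top$, and hence bounds $P$. Upper semicontinuity of $\mathcal J$ now gives a minimizer. By Lemmas \ref{filter}, \ref{converse} and \ref{upper}, some minimizer has $\rank S(P)\le m$. Fix it, and build \eqref{f1}--\eqref{f2} with $r=m$.

\emph{Step 2: replacing the noise.} Suppose that $(\eta_{t-1},W_t,z_t)\sim\mathcal N(0,\diag(Q,N,I_m))$. Its components span a Gaussian space of dimension $\rank Q+p+m$. The components of $(\eta_t,\epsilon_t)$ span a subspace of dimension $\rank Q+k+m$. Thus a fixed linear map of $(\eta_{t-1},W_t,z_t)$ produces $p-k$ independent standard Gaussian numbers that are independent of $(\eta_t,\epsilon_t)$. Form $z_{t+1}$ from $\min(m,p-k)$ of them and $(m+k-p)^+$ fresh numbers.

By induction, $(\eta_t,z_{t+1})\sim\mathcal N(0,\diag(Q,I_m))$ is independent of $(\xi_0,\epsilon^t)$, and \eqref{white} still holds. The rest of the construction in Lemma \ref{filter} is unchanged. The modified filter has the stationary state $(\xi_t,\eta_t,z_{t+1})$. It generates an error model with covariance $P$ and $H(\vartheta^n|\nu^n)\ge n\mathcal J(P)$.

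\emph{Step 3: the start-up.} Let $(X^\circ,\theta^\circ)$ solve \eqref{sys} with $U\equiv0$. Put $\tau=2d+m$ and $V=(\theta_1^\circ,\dots,\theta^\circ_\tau,X^\circ_\tau)$. The components of $(X_0,W^\tau)$ span $d+p\tau$ dimensions, while those of $V$ span at most $d+k\tau$. If $p>k$, the transmitter can therefore form $(\xi_\tau,\eta_\tau,z_{\tau+1})$ as a linear function of $(X_0,W^\tau)$ that has the stationary law and is independent of $V$. If $p=k$, it draws this vector privately.

The transmitter is silent before time $\tau$. It sends $Y_\tau=X_\tau^\circ-e_\tau$, and then runs the filter and sends $Y_t=\nu_t$. These messages do not depend on the receiver's strategy. Consider the receiver that outputs zero before time $\tau$, sets $\hat X_\tau=Y_\tau$, and follows \eqref{rx}. Then $X_t-\hat X_t=e_t$ for $t\ge\tau$. This pair is admissible, and its cost is $D(P)$ by \eqref{square}.

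\emph{Step 4: privacy.} For the analysis only, give the filter a fictitious past on $0\le t\le\tau$, drawn conditionally on its state at time $\tau$. We obtain a copy of the error model that is independent of $V$. Its disturbances $W'_t$ equal $W_t$ for $t>\tau$. Let $(X',\theta')$ solve \eqref{sys} with $U\equiv0$, disturbances $W'$ and $X'_0=e_0$. Let $V'$ be the analogue of $V$, and put $\delta=V-V'$.

For every $t$, the difference $\theta_t^\circ-\theta'_t$ is a function of $\delta$. By \eqref{model}, $X'_t-e_t$ and $\theta'_t-\vartheta_t$ are functions of $\nu^t$. So, for $n\ge\tau$, the messages $Y^n$ are a function of $(\delta,\nu^n)$. Whatever the receiver does, the same holds for $U^n$ and for $\theta^n-\vartheta^n$. Therefore
\[
H(\theta^n|U^n)\ge H(\vartheta^n|\nu^n,\delta)\ge n\mathcal J(P)-I(V';\delta).
\]
The last step uses the fact that $\delta$ depends on the copy of the model only through $V'$. Since $P_0\succ0$, we have $\Cov V'\preceq c\Cov V$ for some $c$. Thus $I(V';\delta)$ is a finite constant, and $J\ge J_P$ for every receiver.

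By Step 1, no admissible receiver can then achieve a cost below $D(P)$. The receiver of Step 3 is therefore a best response.
\end{proof}

\begin{remark}
The noise count is sharp for linear transmitter--receiver pairs when $m\le p$. Let the $X_t$ be i.i.d.\ $\mathcal N(0,I_p)$, let $\theta_t$ consist of $k$ coordinates, and let the receiver estimate $m$ coordinates. Suppose that the transmitter draws $q$ Gaussian numbers per step. If $J>-\infty$, the spans of $U^n$ and $\theta^n$ meet only in zero for large $n$. So $U^n$ spans at most $(p+q-k)n+O(1)$ dimensions, and Bessel's inequality gives $D_C\ge m+k-p-q$. On the other hand, adding faint noise shows that $D^*(J_P)\to0$ as $J_P\to-\infty$.
\end{remark}

\begin{remark}
If $\theta=X$, the constraints in \eqref{prog} force $Q=0$. Taking Schur complements gives
\[
\mathcal J(P)=\tfrac12\log\det(2\pi eN_{xx})-\tfrac12\log\frac{\det(APA^\top+N_{xx})}{\det P}.
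\]
Thus \eqref{value} contains the stationary trade-off of \cite{tem} as a special case.
\end{remark}

\subsection{A Scalar Plant}
Let $X_t=aX_{t-1}+bU_{t-1}+\theta_t+v_t$, where $\theta$ and $v$ are independent white Gaussian sequences with variances $s_1,s_2>0$. Write $J_P=H(\theta_1)-\ell$, so that $\ell\ge0$ bounds the mutual information rate. Let $\cos\phi=e^{-\ell}$ with $0\le\phi<\pi/2$.

In \eqref{prog}, take $r=1$ and put $\Delta=P-Q$, $u=s_2+(a^2-1)Q$ and $T_\theta=\beta\sqrt{s_1}$. Write $\Omega-\beta^2=\cos^2\psi$, so that $\det\Sigma_o=s_1\cos^2\psi$. The constraints become $Q,\Delta,u\ge0$, $\Omega\le1$, $\Gamma_\theta=T_\theta$, and
\[
|\Gamma-T_x|\le|a|\sqrt{\Delta(1-\Omega)},\qquad |T_x-\beta\sqrt{s_1}|\le\cos\psi\sqrt u .
\]
By the Cauchy--Schwarz inequality, they can be met exactly when $|\Gamma|\le\sin\psi\sqrt{a^2\Delta+s_1}+\cos\psi\sqrt u$. Also $\Gamma^2=a^2\Delta+s_1+u-\Delta$. Allowing any $\psi\le\phi$, we find that $P\in\mathcal P$ is feasible in \eqref{value} exactly when some split $P=\Delta+Q$ satisfies
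\begin{equation}\label{scalar}
\cos\phi\sqrt{a^2\Delta+s_1}-\sin\phi\sqrt{u}\le\sqrt\Delta .
\end{equation}

If $|a|<1$, then $u\le s_2$ and $Q=0$ is best. The optimal $P$ is the least nonnegative solution of
\[
\sqrt P\ge e^{-\ell}\sqrt{a^2P+s_1}-\sqrt{(1-e^{-2\ell})s_2}.
\]
At $a=0$ this is the static trade-off of \cite{alb}.

If $|a|>1$ and $0<\ell\le\log|a|$, then solving \eqref{scalar} for $u$ gives
\[
(a^2-1)P+s_1+s_2\ \ge\ \frac{(\sqrt{a^2\Delta+s_1}-\cos\phi\sqrt\Delta)^2}{\sin^2\phi}\ \ge\ \frac{s_1(1-a^{-2}\cos^2\phi)}{\sin^2\phi}.
\]
For small $\ell$, both equalities can be met with $Q>0$, and the optimum is
\[
P=\frac{s_1}{a^2(e^{2\ell}-1)}-\frac{s_2}{a^2-1}.
\]
Here the transmitter withholds part of the state that is independent of the secret, and uses it as cover. In both regimes $p=2$, so the transmitter needs no noise.

\subsection{Problem-2}
Define $\mathcal J_R(P)$ by adding to \eqref{prog} a variable $Z_0\succ0$ and the convex constraints
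\begin{equation}\label{ratec}
\diag(0,0,Z_0)\preceq\Sigma,\qquad \log\det Z_0\ge-2R.
\end{equation}
Equivalently, the Schur complement $Z$ used in \eqref{f1} must satisfy $\det Z\ge e^{-2R}$.

\begin{theorem}\label{comp}
Let $N\succ0$. Then $\mathcal J_R$ is concave, and Problem 2 is feasible if and only if $\mathcal J_R(P)\ge J_P$ for some $P\in\mathcal P$. In that case its equilibrium cost is
\[
\min\{D(P):\ P\in\mathcal P,\ \mathcal J_R(P)\ge J_P\}.
\]
It is attained by \eqref{f1}--\eqref{f2} with fresh noise $z_t$, $\eta_0=X_0$, $\xi_0=0$ and $Y_t=\nu_t\in\mathbb R^m$, together with the receiver \eqref{rx} started at $\hat X_0=0$.
\end{theorem}
\begin{proof}
For an error model, let $Z_0$ be the covariance of $\nu_t$ given $(\tilde e_s,\vartheta_s)_{s\le t}$ and $(\nu_s)_{s<t}$. The innovation of $(\tilde e_t;\vartheta_t)$ with respect to the past of $(\tilde e,\vartheta,\nu)$ is $W_t$. By \eqref{rate}, the full equivocation is therefore $H(W_1)+\frac12\log\det Z_0$.

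The point constructed in Lemma \ref{upper} satisfies $\diag(0,0,Z_0)\preceq\Sigma$. The modifications in Lemma \ref{tight} only increase $\Sigma$, so they preserve \eqref{ratec}. The model of Lemma \ref{filter} has $Z_0\succeq Z$, because $z_t$ is fresh. Hence $\mathcal J_R(P)$ is the largest equivocation of a model with covariance $P$ and full equivocation at least $H(W_1)-R$.

Independence of the factor $\Gamma$ and upper semicontinuity follow as before, using $Z_0\preceq I$. The mixing argument of Lemma \ref{filter} applies to both equivocations, so $\mathcal J_R$ is concave. As in Step 1 of Theorem \ref{main}, the minimum is attained with $r=m$.

For the lower bound, note that given $U^n$ the map from $(X_0,W^n)$ to $(X_0,X_1^n,\theta^n)$ has unit Jacobian. Thus
\[
H(X_0)+H(X_1^n,\theta^n|U^n)\ge H(X_0,W^n|U^n)\ge H(X_0)+nH(W_1)-I(X_0,W^n;Y^n).
\]
The model supplied by Lemma \ref{converse} therefore has full equivocation at least $H(W_1)-R$, as required.

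It remains to check the stated initialization. Since $N\succ0$ and $Z\succ0$, we have $\Sigma\succ0$ and hence $Q\succ0$. Equation \eqref{f1} expresses $\eta_t$ as $\Phi\eta_{t-1}$ plus an independent input with positive definite covariance. So $Q-\Phi Q\Phi^\top\succ0$, and $\Phi$ is stable. The impulse response from $\epsilon$ to $\xi$ is square summable, by \eqref{white} and $\Cov\xi_t=P-Q$. Being of finite order, it decays geometrically. The effect of $\eta_0$ on every signal therefore decays geometrically. Setting $\xi_0=0$ only removes an independent summand from each signal. Consequently, all covariances are asymptotically at most their stationary values.

With the stated receiver, $X_t-\hat X_t=e_t$. The pair is thus admissible and $D_C\le D(P)$. Moreover,
\[
H(\nu^n)\le\tfrac{nm}2\log2\pi e+o(n),\qquad H(\nu^n|X_0,W^n)=\tfrac n2\log\det(2\pi eZ),
\]
so the rate is at most $R$.

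Finally, $H(\vartheta^n,\nu^n)=H(\epsilon^n)=H(\epsilon^n|\eta_0)+I(\eta_0;\epsilon^n)$. The first term does not depend on the law of $\eta_0$. The second equals $\frac12\log\det(I+\Psi_n\Cov\eta_0)$, where $\Psi_n\succeq0$ does not depend on that law either. Choose $c\in(0,1]$ with $P_0\succeq cQ$. Replacing $\Cov\eta_0=Q$ by $P_0$ then lowers $H(\epsilon^n)$ by at most $\frac d2\log(1/c)$. Hence $H(\vartheta^n|\nu^n)\ge n\mathcal J_R(P)-o(n)$.

For every receiver, $\theta^n-\vartheta^n$ and $U^n$ are functions of $\nu^n$, so $J\ge J_P$. The lower bound then shows that \eqref{rx} is a best response.
\end{proof}

\subsection{Problem-3}
Without privacy, linear coding is known to be optimal for a scalar plant over this channel \cite{bb,tsm}. The same matching idea applies here, for any dimensions $d$ and $k$.

\begin{theorem}
Let $N\succ0$ and $m=1$. Then Problem 3 has the same feasibility condition and equilibrium cost as Problem 2 with $R=\frac12\log(1+P_T/\sigma^2)$. With the filter of Theorem \ref{comp}, an equilibrium transmitter is
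\[
\chi_0=0,\qquad \chi_t=\sigma Z^{-1/2}(G\xi_{t-1}+L\zeta_t),\quad t\ge1.
\]
\end{theorem}
\begin{proof}
Every strategy satisfies $I(X_0,W^n;Y^n)\le\sum_t[H(Y_t)-H(\sigma z_t)]\le nR+o(n)$. So the lower bound of Theorem \ref{comp} applies.

For the stated transmitter, $Y_t=\sigma Z^{-1/2}\nu_t$, with the channel noise playing the role of $z_t$ in \eqref{f1}. Feedback reveals $z_t$ to the transmitter in time to update its state. The asymptotic power is at most $\sigma^2(1-Z)/Z\le\sigma^2(e^{2R}-1)=P_T$. The cost, the privacy and the best response property are those of Theorem \ref{comp}.
\end{proof}

\subsection{A Transmitter That Does Not Observe the Private Process}
The finite order in Theorem \ref{main} depends on the transmitter knowing $\theta$. The next example resembles Megretski's result on the order of mixed $H_2/H_\infty$ controllers \cite{meg}.

\begin{theorem}
Let $X_t=aX_{t-1}+w_t$ be stationary with $0<a<1$, and let $\theta_t=w_t+v_t$, where $w$ and $v$ are independent standard white Gaussian sequences. Let $\rho_C=(x-u)^2$, and suppose that the transmitter observes $X$ but not $\theta$. Take $J_P=H(\theta_1)-\ell$, with $\ell$ below and sufficiently close to $\frac12\log2$. Then no optimal scheme has $U$ equal to the steady-state output of a stable finite-order time-invariant linear filter of $w$ and independent white Gaussian noise.
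\end{theorem}
\begin{proof}
For such a scheme, write the normalized innovation of $U$ as $\nu=fw+{}$independent noise, taking $f=0$ if $U=0$. Here $f(z)=\sum_{j\ge0}f_jz^j$ is a real rational function of the delay $z$, and $|f|\le1$ on the unit circle. Since $\mathbb E X_t\nu_{t-j}=a^jf(a)$, the cost is at least $(1-f(a)^2)/(1-a^2)$. The squared coherence of $U$ and $\theta$ is $|f|^2/2$. By Szeg\H{o}'s formula for the Gaussian entropy rate, the leakage is
\[
H(\theta_1)-J=\mathcal L(f)=-\frac1{4\pi}\int_0^{2\pi}\log\big(1-\tfrac12|f(e^{i\omega})|^2\big)\,d\omega .
\]

Conversely, every such $f$ is realizable with equality in the cost. The transmitter simulates the past of $w$ given $X_0$, and adds noise of spectrum $1-|f|^2$ to $fw$ to form $\nu$. It sends $U_t=f(a)\sum_{j\ge0}a^j\nu_{t-j}$, which is a conditional mean, so repeating it is a best response.

Suppose that $f$ is optimal, with $\gamma=f(a)\ge0$ after a change of sign. Comparison with constant functions shows that $\gamma$ is close to $1$. Since $\mathcal L(f)<\frac12\log2$, we have $|f|\not\equiv1$ and $\gamma<1$. Moreover, $f$ minimizes $\mathcal L$ among the functions above with $f(a)=\gamma$. Otherwise, mixing a better function with the constant $1$ would increase $\gamma$ within the budget.

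The function $1-|f|^2$ has finitely many zeros on the circle, each of finite order. So there is a nonzero real polynomial $\varpi$, with all its zeros on the circle, such that $|\varpi|\le1-|f|$ there. For any real polynomial $q$, the perturbation $f+\varepsilon(z-a)\varpi q$ is allowed for small $|\varepsilon|$. Since $\varpi$ is outer, the products $\varpi q$ are dense in the real Hardy space $H^2$. The first-order condition therefore reads
\begin{equation}\label{orth}
\frac{f}{2-|f|^2}\ \perp\ (z-a)H^2 .
\end{equation}
Because $-\log(2-|\cdot|^2)$ is strictly convex, at most one real $f\in H^\infty$ with $\sup|f|<\sqrt2$ and $f(a)=\gamma$ satisfies \eqref{orth}.

For $a/(2-a^2)<b<a$, let $f_b=\kappa/(1-bz)$ with $\kappa=\sqrt{2(a-b)(1-ab)/a}$. On the circle,
\[
2-|f_b|^2=\frac{2b}a\,\frac{|1-az|^2}{|1-bz|^2}.
\]
So the inner product of $f_b/(2-|f_b|^2)$ with $(z-a)q$ is a multiple of the mean of $z(1-bz)q/(1-az)$, which is zero. Thus $f_b$ satisfies \eqref{orth}. As $b$ varies, $f_b(a)$ covers $(0,1)$, and hence $f=f_b$ for some $b$. But $f_b(1)/f_b(a)=(1-ab)/(1-b)$ exceeds a constant greater than $1$ on this range of $b$. For $\gamma$ close to $1$ we get $f(1)>1$, a contradiction.
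\end{proof}

\section{Conclusion}
We have determined the cost of entropy based privacy in real-time estimation and control of linear Gaussian systems, for a transmitter that observes the state and the private process. Although the inspector examines the whole record, two covariance matrices describe the trade-off and a finite-order linear filter attains it. Over a noiseless link with no rate limit, the filter needs no randomness when $p\ge m+k$.

Several questions remain. Problem \eqref{value} is convex and each evaluation of its constraint is a log-determinant program, but we have not written it as a single such program. We have not shown that the equilibrium is unique. Noisy channels with vector receiver outputs, and networks with several transmitters, are also left open.

\end{document}
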